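\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\capa}{\mathrm{Cap}_\lambda}

\begin{document}

\title{\textbf{An exponential gap between weakly regularized discrete-time delay reservoirs and their partially linearized model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
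\maketitle

\begin{abstract}
We study how far the capacity of a discrete-time delay reservoir can exceed that of its partially linearized model. The inputs are independent standard Gaussian vectors with $n$ channels, and the readout is trained with exact moments. First, we show that the model, whatever its Taylor order and its number of parallel reservoirs, needs at least $\frac12\binom{n}{\lfloor n/2\rfloor}$ neurons to reach capacity $1/2$ on the product of the channels at any given lag. The reservoir itself obeys the same bound at lag zero. Second, we construct a single Ikeda reservoir, with any fixed separation between neurons, a small feedback gain, and a designed input mask, that computes this product at lag one with error $\epsilon$ using $n^{O(1)}\log(2/\epsilon)$ neurons, provided that the ridge constant is at most $(\epsilon/2)^{n^{O(1)}}$. The construction simulates, with polynomial overhead, all sums of polynomial functions of additive polynomial memory tasks with positive lags. Finally, we prove that Ikeda arrays of polynomial size and bounded feedback gain cannot compute the product at lag one unless the ridge constant is exponentially small.
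\end{abstract}

\section{Introduction}

Signals with many channels are costly to process, because the number of possible interactions among the channels grows exponentially. Layered neural networks can avoid this cost for some tasks by composing nonlinear operations. It is natural to ask whether a device whose internal connections cannot be adjusted can do the same.

In {\bf reservoir computing}~\cite{JH,MNM} a fixed dynamical system is driven by the signal and only an affine readout is trained. A {\bf time-delay reservoir (TDR)}~\cite{App,Lar} is an extreme example. It has one nonlinear node and one delay loop, and all its virtual neurons are coupled in the same way. Apart from a few scalar parameters, the designer chooses only the number of neurons and the input mask.

Analytical studies of TDRs usually linearize the feedback at a stable equilibrium~\cite{GHLO1,KYL}. Grigoryeva, Henriques, Larger, and Ortega~\cite{GHLO} do so while keeping a Taylor expansion of arbitrary order $R$ in the input. They obtain explicit capacity formulas for multidimensional signals, parallel arrays, and simultaneous tasks, and find good agreement with simulations on a quadratic task with three channels. The output of their model is a sum of functions of single lags, so it cannot represent products across lags. The real test of the model is therefore a task that involves only one lag. We show that on such tasks the model can overestimate the required number of neurons exponentially, and that neither a larger $R$ nor more parallel reservoirs can repair this.

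Our results concern the discrete-time TDRs of~\cite{GHLO}, independent standard Gaussian inputs $\bz(t)\in\R^n$, and readouts computed from exact moments. They are the following.
\begin{description}
\item[(i)] A {\bf lower bound for the model}. With $N$ neurons in total, the capacity of the model on the task $z_1(t-h)\cdots z_n(t-h)$ is at most $N/\binom{n}{\lfloor n/2\rfloor}$, for every lag $h$. The same holds for the nonlinear reservoir when $h=0$ (Theorem~\ref{lower}).
\item[(ii)] A {\bf simulation theorem for the reservoir}, which is our main result. A single Ikeda TDR with a designed mask, a small feedback gain, and a sufficiently small ridge constant approximates every \emph{two-level task}, a composition of two polynomial layers defined in~\eqref{task}, with polynomial overhead (Theorem~\ref{main}). The forcing is weak and the state stays close to a stable equilibrium, which is the regime for which the model was built.
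\item[(iii)] An {\bf exponential benefit from waiting one step}. For a small enough ridge constant, the product of the $n$ channels takes $2^{n+O(\log n)}$ neurons at lag zero and $n^{O(1)}$ neurons at lag one (Corollary~\ref{product}).
\item[(iv)] A {\bf limit on the regularization}. For Ikeda arrays of polynomial size and bounded feedback gain, the lag-one product requires an exponentially small ridge constant (Theorem~\ref{precision}).
\end{description}

Exponential separations between shallow and deep feedforward networks are well known~\cite{ES}, also for the product function~\cite{LTR}. The proof of (i) is a mean square version of the classical catalecticant, or partial derivative, argument~\cite{NW}. Its first step, the reduction of a linear reservoir to its input features at one lag, also underlies the bottleneck theorem of Nokkala, Centrone, and Arzani~\cite{NCA}. Soh~\cite{Soh} compares linear and Kerr quantum reservoirs by a rank argument, counting physical modes.

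The closest precedents for (ii) turn time into depth by programming the recurrent connections. Turek et al.~\cite{Tur} show that a recurrent network with a delayed output reproduces a stacked network when its weight matrix is suitably chosen. Stelzer et al.~\cite{Ste} fold a deep network into a single node, using $2N-1$ individually modulated delay loops for fully connected layers of width $N$. A TDR has one unmodulated loop and no neuron-dependent biases, so neither method applies. To our knowledge, Theorem~\ref{main} is the first simulation of two composed layers with polynomial overhead in this rigid architecture.

Section~\ref{prelim} fixes the setup. Section~\ref{core} proves (i), (ii), and (iv). Section~\ref{examples} applies these results to products and determinants.

\section{Notation and preliminaries}\label{prelim}

\subsection{Notation}

Vectors are written in bold. The {\bf backshift} $B$ acts on signals by $(Bu)(t)=u(t-1)$. Signals are multiplied pointwise, so $B(uv)=(Bu)(Bv)$. The symbol $[\theta^j]U$ denotes the coefficient of $\theta^j$ in a formal power series $U$. A {\bf ridge function} is a function of the form $\bz\mapsto\varphi(\bc^\top\bz)$. For a multi-index $\alpha$, the Hermite polynomial $\mathrm{He}_\alpha$ is the monic one, whose squared norm under the standard Gaussian measure is $\alpha!$.

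\subsection{Time-delay reservoirs and their approximating model}

\noindent{\bf The reservoir.} Throughout, the inputs $\bz(t)$, $t\in\mathbb Z$, are independent standard Gaussian vectors in $\R^n$. A TDR with $N$ neurons, {\bf separation} $d>0$, {\bf kernel} $f$, and {\bf mask} rows $\bc_1,\dots,\bc_N\in\R^n$ is given by
\begin{equation}\label{tdr}
x_i(t)=a\,x_{i-1}(t)+(1-a)f\big(x_i(t-1),\bc_i^\top\bz(t)\big),\qquad x_0(t):=x_N(t-1),\qquad a:=\frac1{1+d}.
\end{equation}
Equivalently,
\begin{equation}\label{unrolled}
x_i(t)=a^ix_N(t-1)+(1-a)\sum_{j=1}^ia^{i-j}f\big(x_j(t-1),\bc_j^\top\bz(t)\big).
\end{equation}
The {\bf Ikeda kernel} is $f(x,I)=\eta\sin^2(x+\gamma I+\phi)$, and $\eta$ is its {\bf feedback gain}. A {\bf parallel array} consists of finitely many TDRs driven by the same input, each with its own kernel, separation, and mask. For an array, $N$ is the total number of neurons and $\bx(t)\in\R^N$ collects their values. Solutions are always taken to be stationary, square integrable, and causal, meaning that $\bx(t)$ is a function of $\bz(t),\bz(t-1),\dots$

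\medskip
\noindent{\bf The capacity.} For a task $\by(t)\in\R^q$ and a {\bf ridge constant} $\lambda>0$, the readout minimizes
\begin{equation}\label{ridge}
\E\|W^\top\bx(t)+\mathbf w_0-\by(t)\|^2+\lambda\|W\|_{\rm Frob}^2
\end{equation}
over $W$ and $\mathbf w_0$. The value of the first term at the minimizer is the {\bf characteristic error}. For a scalar task, the {\bf capacity} $\capa(y)$ is one minus the ratio of this error to $\mathrm{var}(y(t))$. If $\Gamma$ is the covariance matrix of $\bx(t)$ and $\mathbf p=\mathrm{Cov}(\bx(t),y(t))$, then
\begin{equation}\label{capformula}
\capa(y)=\frac{\mathbf p^\top(\Gamma+\lambda\mathbb I)^{-1}(\Gamma+2\lambda\mathbb I)(\Gamma+\lambda\mathbb I)^{-1}\mathbf p}{\mathrm{var}(y(t))}.
\end{equation}

\medskip
\noindent{\bf The model.} At equilibria where $|\partial_xf|<1$, the {\bf model of order $R$} of~\cite[Sections 3.1--3.2]{GHLO} replaces $\bx(t)$ by a stationary process
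\begin{equation}\label{model}
\boldsymbol\mu+\sum_{h\ge0}\mathcal A^h\big(\boldsymbol\varepsilon(t-h)-\E\,\boldsymbol\varepsilon(t-h)\big).
\end{equation}
The matrix $\mathcal A$ has spectral radius less than one. Each entry of $\boldsymbol\varepsilon(t)$ is a linear combination of the $N$ variables $p_i(\bc_i^\top\bz(t))$, where $p_i$ is the nonconstant part of the Taylor polynomial of order $R$, in the input variable, of the kernel of neuron $i$. We need no other property of the model.

\section{Neuron requirements of the model and of the reservoir for multidimensional tasks}\label{core}

We first bound the capacity of the model. The next three subsections state and prove the simulation theorem, and the last one deals with the ridge constant.

\subsection{A capacity bound for the model and for tasks without delay}

We consider two polynomials $P$, each with an associated integer $\varrho(P)$:
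\begin{itemize}
\item the product $z_1\cdots z_n$, with $\varrho=\binom n{\lfloor n/2\rfloor}$;
\item for $n=m^2$, the determinant of $\bz$ arranged as an $m\times m$ matrix, with $\varrho=\binom m{\lfloor m/2\rfloor}^2$.
\end{itemize}

\begin{theorem}\label{lower}
Let $P$ be one of these polynomials and let $y(t)=P(\bz(t-h))$. Consider any parallel array with $N$ neurons in total and any $\lambda>0$. The bound $\capa(y)\le N/\varrho(P)$ holds
\begin{description}
\item[(i)] for the model of every order $R$ and every $h\ge0$;
\item[(ii)] for the array itself when $h=0$.
\end{description}
\end{theorem}

\begin{proof}
Let $\widehat y(t)$ be any affine readout and put $H(\bz)=\E[\widehat y(t)\mid\bz(t-h)=\bz]$. By Jensen's inequality, the error of the readout is at least $\E(P-H)^2$. Moreover, $H$ is a constant plus a sum of $N$ square integrable ridge functions. In case (i) this follows from~\eqref{model}. In case (ii) it follows from~\eqref{unrolled}, because $\bx(t-1)$ is independent of $\bz(t)$.

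Let $r=\deg P$. For a square integrable $F$, let $T(F)$ be the tensor of order $r$ whose entry at $(i_1,\dots,i_r)$ is $\E[F\,\mathrm{He}_\alpha]$, where $\alpha$ records the multiplicities of the indices. Bessel's inequality gives
\[
\|T(F)\|^2=\sum_{|\alpha|=r}\frac{r!}{\alpha!}\,\E[F\,\mathrm{He}_\alpha]^2\le r!\,\E F^2 .
\]
Equality holds for $F=P$, since $P$ is multilinear and homogeneous. For a unit vector $\bc$, the Hermite generating function gives $\E[\mathrm{He}_\alpha(\bz)\mid\bc^\top\bz]=\bc^\alpha\,\mathrm{He}_r(\bc^\top\bz)$. Hence $T$ maps a ridge function to a multiple of $\bc^{\otimes r}$, and it maps constants to zero.

Regard each tensor as a matrix whose rows are labeled by the first $\lfloor r/2\rfloor$ indices. Then $T(H)$ has rank at most $N$. Up to zero rows and columns, $T(P)$ is a direct sum of $\varrho(P)$ blocks of rank one and equal norm. For the product, there is one all-ones block for each set of $\lfloor n/2\rfloor$ channels. For the determinant, there is one block for each choice of $\lfloor m/2\rfloor$ rows and $\lfloor m/2\rfloor$ columns. Its entries are $\pm1$, and it has rank one because the sign of a permutation factors as in the Laplace expansion.

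Thus $T(P)$ has $\varrho(P)$ equal nonzero singular values. By the Eckart--Young theorem,
\[
\E(P-H)^2\ge\frac{\|T(P)-T(H)\|^2}{r!}\ge\Big(1-\frac N{\varrho(P)}\Big)\E P^2 .
\]
Since $\E P=0$, this is the claim.
\end{proof}

\subsection{Two-level tasks and the reduction to open chains}

A {\bf two-level task} of {\bf size} $s\ge\max\{2,n,q\}$ and {\bf height} $\Theta\ge1$ has the form
\begin{equation}\label{task}
\by(t)=\sum_{i=1}^s\mathbf F_i\big(S_i(t)\big),\qquad S_i(t)=\sum_{h=1}^s\sum_{j=1}^s\rho_{ihj}\big(\bv_{ihj}^\top\bz(t-h)\big).
\end{equation}
Here $\mathbf F_i:\R\to\R^q$ and $\rho_{ihj}:\R\to\R$ are polynomials of degree at most $s$. Their coefficients and the entries of the vectors $\bv_{ihj}$ are at most $\Theta$ in absolute value. All lags in~\eqref{task} are positive. By Theorem~\ref{lower}(ii) and Lemma~\ref{prodlemma} below, the next result would be false if lag zero were allowed.

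\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $d>0$ and $0<\epsilon<1$, let $\by$ be a two-level task of size $s$ and height $\Theta$, and put $\Lambda=\Theta(1+d)^2/(\epsilon d)$. Then there is a single Ikeda TDR with separation $d$ and with
\[
N\le s^C\,\frac{\log\Lambda}{\log(1+d)}
\]
neurons such that:
\begin{description}
\item[(i)] its characteristic error on $\by$ is at most $\epsilon$ for every $0<\lambda\le\Lambda^{-s^C}$;
\item[(ii)] $\gamma=1$, $\Lambda^{-s^C}\le\eta\le\epsilon$, and every mask row has norm at most $\epsilon$;
\item[(iii)] it has a unique bounded solution, which stays within $\epsilon$ of an equilibrium $x_*$ with $|\partial_xf(x_*,0)|\le\epsilon$.
\end{description}
\end{theorem}

For fixed $d$, the number of neurons is polynomial in $s$ and linear in $\log(2\Theta/\epsilon)$. If $d$ is large enough in terms of $\Theta/\epsilon$, then $2s^C$ neurons suffice.

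\medskip
\noindent{\bf The operating point.} We take $\gamma=1$, $x_*=\eta\sin^2(\pi/8)$, and $\phi=\pi/8-x_*$. Then $x_*$ is an equilibrium. Until the end of Section~\ref{construction} we measure neuron values from $x_*$, so that~\eqref{tdr} becomes
\begin{equation}\label{rec}
x_i=a\,x_{i-1}+\kappa\,g(Bx_i+\bc_i^\top\bz),\qquad\kappa=(1-a)\eta,\qquad g(u)=\sin^2\Big(u+\frac\pi8\Big)-\sin^2\frac\pi8 .
\end{equation}
We have $g(0)=0$ and $|g|\le1$ on $\R$. Writing $g(u)=\sum_{r\ge1}g_ru^r$, we also have
\begin{equation}\label{gbounds}
|g_r|=\frac{2^{r-1}}{\sqrt2\,r!}\ne0,\qquad\sup_\R|g^{(r)}|=2^{r-1}\qquad(r\ge1).
\end{equation}

\medskip
\noindent{\bf Open chains.} An {\bf open chain} is the recursion~\eqref{rec} for $i=1,\dots,L$ with the boundary condition $x_0\equiv0$. Its {\bf output} is
\begin{equation}\label{output}
Y=g(Bx_L+\bc_L^\top\bz)=\kappa^{-1}(x_L-a\,x_{L-1}).
\end{equation}
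The next lemma lets us expand this output in $\kappa$ and run many chains inside one TDR. Put $\kappa_0=(1-a)/8$.

\begin{lemma}\label{chains}
Let $0<\kappa\le\kappa_0/2$. The following statements hold for every input sequence and at every time.
\begin{description}
\item[(i)] Every open chain has a bounded solution that is analytic in $\kappa$ for $|\kappa|<\kappa_0$. The Taylor series $Y=\sum_r\kappa^rY_r$ of its output satisfies $|Y-\sum_{r\le M}\kappa^rY_r|\le6(\kappa/\kappa_0)^{M+1}$ for all $M\ge0$.
\item[(ii)] Form a TDR by concatenating the masks of finitely many open chains, each preceded by $G\ge1$ zero rows. This TDR has a unique bounded solution, which is causal, stationary, and bounded by $\eta$. For each chain, the readout~\eqref{output} taken in the TDR differs from the output of the open chain by at most $a^{G/2}$.
\end{description}
\end{lemma}

\begin{proof}
(i) The chain is the fixed point equation $x_i=\kappa\sum_{j\le i}a^{i-j}g(Bx_j+\bc_j^\top\bz)$. On the strip $|\mathrm{Im}\,u|\le1$ we have $|g|\le3$ and $|g'|\le4$. For complex $|\kappa|\le\kappa_0$, the right side therefore maps the unit ball of the supremum norm into itself, with Lipschitz constant at most $1/2$. The iterates starting from zero converge uniformly. Hence the solution is holomorphic in $\kappa$ and $|Y|\le3$. Cauchy's estimate gives $|Y_r|\le3\kappa_0^{-r}$, and summing the tail proves the bound.

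(ii) Label the neurons of all layers by $p=tN+i\in\mathbb Z$, and let $I_p$ be the forcing. The bounded solutions are the fixed points of $x_p=\kappa\sum_{j\ge0}a^jg(x_{p-j-N}+I_{p-j})$. This map is a contraction with constant $\eta\le1/16$ and its values are bounded by $\eta$. Its iterates starting from zero are causal and time invariant. This proves the first assertion.

Extend the solution of an open chain by zero over the $G$ neurons that precede it and over the neuron before those. Since $g(0)=0$, the extension satisfies~\eqref{rec}. Let $\Delta_i$ be the supremum over time of its difference from the TDR solution at neuron $i$. This difference starts at a value at most one and satisfies $\Delta_i\le a\Delta_{i-1}+\kappa\Delta_i$. As $1-\kappa\ge(1+a)/2\ge\sqrt a$, we get $\Delta_i\le\sqrt a\,\Delta_{i-1}$. So $\Delta_i\le a^{G/2}$ throughout the chain. The claim follows from the first expression in~\eqref{output} and $|g'|\le1$.
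\end{proof}

\subsection{Extrapolation in the lengths of the unforced stretches}\label{extrapolation}

A {\bf stretch} is a run of neurons whose mask rows are zero. A stretch of length $k$ attenuates a signal by about $a^k$ and adds weak delayed echoes of it. To compose two layers we need other operations: a change of sign, a delay filter without attenuation, and an amplification of order $1/\kappa$. We obtain them by running the same chain with many different stretch lengths. The Taylor coefficients of the output are polynomials in $a^k$ and $k$, so the readout can extrapolate them to values of these two quantities that no actual length produces. The bookkeeping below, in which $\kappa k$ counts as a quantity of order one, is the familiar treatment of secular terms in perturbation theory; see for instance~\cite{CGO}.

\begin{lemma}\label{stretch}
The formal solution of $x_l=a\,x_{l-1}+\kappa g(Bx_l)$ with $x_0=u$ is $x_l=\sum_{r\ge0,\,e\ge1}\kappa^rx_l^{r,e}$, where $x_l^{r,e}$ is a homogeneous polynomial of degree $e$ in $u,Bu,B^2u,\dots$ Its linear terms are
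\begin{equation}\label{linearterm}
x_l^{r,1}=a^l\,\frac{l(l+1)\cdots(l+r-1)}{r!}\,(g_1B)^ru .
\end{equation}
For $e\ge2$ we have $x_l^{0,e}=0$, and for $r\ge1$ the coefficients of $x_l^{r,e}$ are linear combinations of the functions $l\mapsto a^{bl}l^D$ with $1\le b\le e$ and $0\le D\le r-1$.
\end{lemma}

\begin{proof}
The linear part of the solution is $a^l(1-\kappa g_1B)^{-l}u$, which gives~\eqref{linearterm}. At $\kappa=0$ the recursion is linear, so $x_l^{0,e}=0$ for $e\ge2$.

Let $e\ge2$ and use induction on $r$. We have $x_0^{r,e}=0$ and
\[
x_l^{r,e}-a\,x_{l-1}^{r,e}=g_1Bx_l^{r-1,e}+\sum_{m\ge2}g_m\sum_{\substack{r_1+\dots+r_m=r-1\\e_1+\dots+e_m=e}}\ \prod_{j=1}^mBx_l^{r_j,e_j}.
\]
The first term on the right vanishes if $r=1$, and otherwise has $1\le b\le e$ and $D\le r-2$. The products have $2\le b\le e$ and $D\le r-1$.

Now consider $X_l-aX_{l-1}=a^{bl}l^D$ with $X_0=0$. If $b=1$, the solution is $a^l$ times a polynomial of degree $D+1$. If $b\ge2$, it is $a^{bl}$ times a polynomial of degree $D$, plus a multiple of $a^l$. Only the first term on the right can therefore gain a degree, and all resulting degrees are at most $r-1$.
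\end{proof}

\noindent{\bf Templates and symbols.} A {\bf template} is a finite word in the letters $\sM(\bc)$, $\sZ_1$, $\sZ_2$, followed by one final letter $\sZ_3$. Given positive integers $\bk=(k_1,k_2,k_3)$, replace each $\sM(\bc)$ by a neuron with mask row $\bc$ and each $\sZ_i$ by a stretch of length $k_i$. This yields an open chain, whose output we denote by $Y(\bk)$.

The {\bf symbol} of the template is a formal power series $U(\theta)$ whose coefficients are signals. It is obtained by starting from $U=0$ and reading the letters before $\sZ_3$ from left to right with the rules
\begin{equation}\label{rules}
\sM(\bc):\ U\mapsto aU+g(\bc^\top\bz),\qquad\sZ_1:\ U\mapsto-U/a,\qquad\sZ_2:\ U\mapsto e^{g_1\theta B}U .
\end{equation}
The following proposition says that a linear readout has access to the powers of the delayed symbol.

\begin{proposition}\label{extract}
Consider a template in which the letters $\sZ_1,\sZ_2$ occur $\nu\ge1$ times in total. Let $M\ge1$ and $K=(\nu M+1)(M+1)$. For all $m\ge1$ and $j\ge0$ with $m+j\le M$ there are real weights $L^{m,j}_\bk$, $\bk\in\{1,\dots,K\}^3$, independent of $\kappa$, of the mask rows, and of the input, such that for $0<\kappa\le\kappa_0/2$
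\begin{equation}\label{extractbound}
\Big|\kappa^{-m-j}\sum_\bk L^{m,j}_\bk\,Y(\bk)-g_m[\theta^j]\big(BU(\theta)\big)^m\Big|\le6\,\kappa\,\kappa_0^{-M-1}\sum_\bk|L^{m,j}_\bk| .
\end{equation}
Moreover, $\sum_\bk|L^{m,j}_\bk|\le(a(1-a))^{-K^{C'}}$ for an absolute constant $C'$.
\end{proposition}

\begin{proof}
The recursion determines the Taylor series in $\kappa$ of each neuron value order by order, so we may compute with formal series. We show that these series are sums of monomials
\[
\kappa^r\,a^{\bb\cdot\bk}\,\bk^{\bD}\,w,\qquad\bb,\bD\in\mathbb Z_{\ge0}^3,
\]
with finitely many for each $r$, where $w$ is a signal independent of $\kappa$ and $\bk$. Call $r-|\bD|$ the {\bf excess} of such a monomial. Excesses add under multiplication.

\smallskip
\emph{Step 1: the letters before $\sZ_3$.} We claim that after a prefix with $\nu'$ stretches, the current neuron value $u$ has the following two properties.
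\begin{itemize}
\item All its monomials have excess at least one, $b_3=D_3=0$, and $b_1+b_2\le\nu'r$.
\item The monomials of excess one add up to $\kappa V$, where $V$ is the series in $\alpha_i=a^{k_i}$ and $\theta_i=\kappa k_i$, $i=1,2$, generated from zero by the rules
\[
\sM(\bc):\ V\mapsto aV+g(\bc^\top\bz),\qquad\sZ_i:\ V\mapsto\alpha_i\,e^{g_1\theta_iB}V .
\]
\end{itemize}
This is true for the empty prefix. A letter $\sM(\bc)$ produces the solution $x$ of
\[
x=au+\kappa g(\bc^\top\bz)+\kappa\sum_{p\ge1}\frac{g^{(p)}(\bc^\top\bz)}{p!}(Bx)^p .
\]
By induction on the order in $\kappa$, all monomials of $x$ have excess at least one, and those of the last term have excess at least two. The conditions on $\bb$ and $D_3$ are preserved by products and by multiplication by $\kappa$. So the claim persists.

For a letter $\sZ_i$, substitute $u$ in Lemma~\ref{stretch} with $l=k_i$. A term of degree $e\ge2$ in $u$ has excess at least $e+1$. In a linear term, excess one arises only from $\kappa V$ together with the top coefficient $l^r/r!$ in~\eqref{linearterm}. Summing over $r$ gives $\kappa\alpha_ie^{g_1\theta_iB}V$. Finally, a term of degree $e$ has order at least $e$ in $\kappa$, and the stretch adds at most $e$ to its exponent $b_i$. Hence $b_1+b_2\le(\nu'+1)r$, and the claim is proved.

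By~\eqref{rules}, the symbol $U(\theta)$ is the final $V$ evaluated at
\begin{equation}\label{virtual}
\alpha_1=-1/a,\qquad\alpha_2=1,\qquad\theta_1=0,\qquad\theta_2=\theta .
\end{equation}

\smallskip
\emph{Step 2: the last stretch.} Let $x$ be the value of the last neuron, and consider the {\bf reduced excess} $r-|\bD|-b_3$, which is also additive. By Lemma~\ref{stretch}, a term of $x$ of degree $e\ge2$ in $u$ has excess at least $e+1$ and $b_3\le e$. Its reduced excess is therefore positive. A linear term has $b_3=1$, so its reduced excess is nonnegative. The part of $x$ with reduced excess zero is $\kappa a^{k_3}e^{g_1\kappa k_3B}V$.

Consequently, every monomial of $Y(\bk)=g(Bx)$ satisfies
\begin{equation}\label{support}
b_3+|\bD|\le r,\qquad b_1+b_2\le\nu r,
\end{equation}
and the monomials with $b_3+|\bD|=r$ add up to
\begin{equation}\label{principal}
\sum_{m\ge1}g_m\,\kappa^ma^{mk_3}\big(Be^{g_1\kappa k_3B}V\big)^m .
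\end{equation}

\smallskip
\emph{Step 3: the weights.} Consider the $K\times K$ matrix $(a^{bk}k^D)$ with rows $1\le k\le K$ and columns $0\le b\le\nu M$, $0\le D\le M$. It is a confluent Vandermonde matrix, and its determinant has absolute value
\[
\prod_b\Big(a^{b(M+1)(M+2)/2}\prod_{D=0}^MD!\Big)\prod_{b<b'}(a^b-a^{b'})^{(M+1)^2}>0 .
\]
Its third tensor power is invertible as well. We can therefore choose the weights so that, whenever all $b_i\le\nu M$ and all $D_i\le M$,
\[
\sum_\bk L^{m,j}_\bk\,a^{\bb\cdot\bk}\bk^{\bD}=
\begin{cases}(-1/a)^{b_1}&\text{if }b_3=m\text{ and }\bD=(0,j,0),\\0&\text{otherwise.}\end{cases}
\]
The matrix entries are at most $K^M$, and each of the factors $a^b$ and $a^b-a^{b'}$ is at least $a^{\nu M}(1-a)$. Since $a(1-a)\le1/4$, Cramer's rule gives the stated bound on the weights.

By~\eqref{support}, the weights annihilate $Y_r(\bk)$ for $r<m+j$. For $r=m+j$ they select in~\eqref{principal} the term of index $m$, with its factor $e^{g_1\kappa k_3B}$ replaced by the identity. They then perform the substitution~\eqref{virtual} and take the coefficient of $\theta^j$. The result is $g_m[\theta^j](BU(\theta))^m$. Lemma~\ref{chains}(i), applied at order $m+j$, bounds the remainder and gives~\eqref{extractbound}.
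\end{proof}

\subsection{Construction of the mask and of the readout}\label{construction}

We now prove Theorem~\ref{main}. Note that $\Lambda=\Theta/(\epsilon a(1-a))\ge4$. Call a quantity {\bf moderate} if its absolute value is at most $\Lambda^{s^{O(1)}}$, with an absolute implied constant. Sums of moderately many moderate quantities are moderate, and so are products of $s^{O(1)}$ of them. We use these rules a bounded number of times. The letter $A$ denotes moderate quantities that may change from line to line and do not depend on the parameters $\delta$, $\kappa$, $G$ chosen below.

Moving constant terms into the $\mathbf F_i$, we may assume that $\rho_{ihj}(0)=0$. All coefficients remain moderate. Fix one of the inner sums in~\eqref{task} and write it as
\[
S(t)=\sum_{h=1}^sP_h(\bz(t-h)),
\]
where each $P_h$ is a sum of $s$ ridge polynomials. We build a template from which $S,S^2,\dots,S^s$ can be read.

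\medskip
\noindent{\bf The lags.} Let $J=s^2$. Define polynomials $Q_0,\dots,Q_J$ on $\R^n$ by the Vandermonde system
\begin{equation}\label{lags}
\frac{g_1^r}{r!}\sum_{p=0}^Jp^rQ_p=\begin{cases}P_{r+1},&0\le r<s,\\0,&s\le r\le J,\end{cases}
\end{equation}
with $0^0=1$. By Cramer's rule, each $Q_p$ is a sum of at most $s^2$ terms $\rho(\bv^\top\bz)$, where $\rho(u)=\sum_{r=1}^s\rho_ru^r$ has moderate coefficients and $\|\bv\|\le s\Theta$.

\medskip
\noindent{\bf The first layer.} By~\eqref{rules}, the word $\sZ_1\,\sM(\bc)\,\sZ_1\,\sM(\bc')$ acts on symbols by
\begin{equation}\label{pair}
U\longmapsto U+g(\bc'^\top\bz)-g(\bc^\top\bz).
\end{equation}
We use these differences to produce arbitrary real weights, by a variant of the standard device of differentiating an activation function with respect to its dilation~\cite{Pin}.

Let $0<\delta<1$ and $\tau=\delta^{2s-1}$. For each term $\rho(\bv^\top\bz)$ of $Q_p$, solve
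\[
\sum_{i=1}^sw_i(\delta i)^{r-1}=\frac{\rho_r}{r\,g_r},\qquad r=1,\dots,s .
\]
By~\eqref{gbounds} and Cramer's rule, $|w_i|\le A\delta^{1-s}$. Taylor's theorem and~\eqref{gbounds} give, for all real $u$,
\begin{align*}
\Big|\sum_iw_iu\,g'(\delta iu)-\rho(u)\Big|&\le\sum_i|w_iu|\,\frac{(2\delta s|u|)^s}{s!}\le A\delta|u|^{s+1},\\
\Big|\sum_i\frac{g((\delta i+\tau w_i)u)-g(\delta iu)}{\tau}-\sum_iw_iu\,g'(\delta iu)\Big|&\le\tau\sum_iw_i^2u^2\le A\delta u^2 .
\end{align*}
Let $\sG_p$ be the concatenation of the words in~\eqref{pair} with $\bc=\delta i\,\bv$ and $\bc'=(\delta i+\tau w_i)\bv$, over all terms of $Q_p$ and all $i\le s$. Its mask rows have norm at most $A\delta$. It acts on symbols by $U\mapsto U+\tau\widetilde Q_p(\bz)$, where the two estimates above and the Gaussian moments give
\begin{equation}\label{inner}
\|\widetilde Q_p-Q_p\|_{L^{2s}}\le A\delta,\qquad\|Q_p\|_{L^{2s}}\le A .
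\end{equation}

\medskip
\noindent{\bf The second layer.} Take the template
\[
\sG_J\,\sZ_2\,\sG_{J-1}\,\sZ_2\cdots\sZ_2\,\sG_0\,\sZ_3 .
\]
It has $s^{O(1)}$ letters, and its symbol is $U(\theta)=\tau\sum_{p=0}^Je^{pg_1\theta B}\widetilde Q_p(\bz)$. For $1\le m\le s$ put
\[
T_m=\tau^{-m}\sum_{j=0}^J[\theta^j]\big(BU(\theta)\big)^m .
\]
If every $\widetilde Q_p$ were replaced by $Q_p$, then~\eqref{lags} would give
\[
\tau^{-1}BU(\theta)\equiv\sum_{h=1}^s\theta^{h-1}B^hP_h(\bz)\pmod{\theta^{J+1}} .
\]
The $m$th power of the right side has degree at most $m(s-1)\le J$, and the sum of its coefficients is $S^m$. So $T_m$ would equal $S^m$.

Now $T_m(t)$ is a polynomial of degree $m$ in the variables $\widetilde Q_p(\bz(t-1-r))$, $0\le p,r\le J$. Its coefficients do not depend on $\delta$, and the sum of their absolute values is moderate. H\"older's inequality and~\eqref{inner} therefore yield
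\begin{equation}\label{powers}
\|T_m(t)-S(t)^m\|_{L^2}\le A\delta .
\end{equation}
Apply Proposition~\ref{extract} with $M=s+J$. Then $K=s^{O(1)}$ and the weights are moderate. The linear combination of chain outputs
\begin{equation}\label{readout}
\widehat T_m=\frac1{g_m\tau^m}\sum_{j=0}^J\kappa^{-m-j}\sum_\bk L^{m,j}_\bk\,Y(\bk)
\end{equation}
satisfies $|\widehat T_m-T_m|\le A\tau^{-s}\kappa$.

\medskip
\noindent{\bf The reservoir.} Carry out this construction for each of the $s$ inner sums. We obtain $s^{O(1)}$ open chains, each of length $s^{O(1)}$. Concatenate them into one TDR as in Lemma~\ref{chains}(ii). Expand each $\mathbf F_i(S_i)$ in powers of $S_i$, and replace each positive power by the corresponding expression~\eqref{readout}, with the outputs~\eqref{output} taken in the TDR. This defines an affine readout with
\[
\|W\|_{\rm Frob}\le A\tau^{-s}\kappa^{-M-1}.
\]
By~\eqref{powers}, the estimate after~\eqref{readout}, and Lemma~\ref{chains}(ii), its $L^2$ error in each of the $q\le s$ components is at most
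\[
A\big(\delta+\tau^{-s}\kappa+\tau^{-s}\kappa^{-M}a^{G/2}\big).
\]

Choose first $\delta$, then $\kappa$, and then $G$, so that each of these three contributions is at most $\epsilon/(6s)$. In doing so, also require that the mask rows have norm at most $\epsilon$ and that $\kappa\le\min\{\kappa_0/2,(1-a)\epsilon\}$. These choices are possible with $\delta^{-1}$, $\kappa^{-1}$, and $a^{-G}$ moderate. In particular $G\le s^{O(1)}\log\Lambda/\log(1/a)$. Since $\Lambda\ge1/a=1+d$, the bound on $N$ follows. Statement (ii) holds by construction, and (iii) follows from Lemma~\ref{chains}(ii) and $|\partial_xf|\le\eta$.

Finally, our readout has mean square error at most $\epsilon/2$, and $\|W\|_{\rm Frob}$ is moderate. If $C$ is large enough and $\lambda\le\Lambda^{-s^C}$, its value in~\eqref{ridge} is at most $\epsilon$. The minimizer of~\eqref{ridge} then has error at most $\epsilon$. This proves (i) and completes the proof of Theorem~\ref{main}.\hfill$\square$

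\subsection{The impact of the ridge constant}

The readout just constructed has very large weights. For Ikeda reservoirs of bounded gain this cannot be avoided. The proof uses an $\ell^1$ norm on Fourier coefficients, in the spirit of Barron~\cite{Bar}.

\begin{theorem}\label{precision}
Consider a parallel array of Ikeda TDRs with $N$ neurons in total and feedback gains of absolute value at most $\eta$. The masks and the other parameters are arbitrary. For $y(t)=z_1(t-1)\cdots z_n(t-1)$ and every $\lambda>0$,
\[
\capa(y)\le\frac{N\eta^2e^{2\eta-n}}{2\lambda}.
\]
\end{theorem}

\begin{proof}
Condition on all inputs except $\boldsymbol\zeta=\bz(t-1)$. For $F(\boldsymbol\zeta)=\sum_{\boldsymbol\omega}F_{\boldsymbol\omega}e^{\mathrm i\boldsymbol\omega^\top\boldsymbol\zeta}$ put $\|F\|=\sum_{\boldsymbol\omega}|F_{\boldsymbol\omega}|$. This norm is submultiplicative.

The layer $\bx(t-2)$ does not depend on $\boldsymbol\zeta$. By~\eqref{unrolled} and $\sin^2u=(1-\cos2u)/2$, each $x_j(t-1)$ is thus a real constant plus a function of norm at most $\eta/2$. The exponential series gives $\|e^{\pm2\mathrm ix_j(t-1)}\|\le e^\eta$. The weights in~\eqref{unrolled} are positive and add up to one. A second use of that formula therefore shows that each $x_i(t)$ is a constant plus a function of norm at most $\eta e^\eta/2$.

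On the other hand, $\E[\zeta_1\cdots\zeta_n]=0$ and
\[
\big|\E[\zeta_1\cdots\zeta_n\,e^{\mathrm i\boldsymbol\omega^\top\boldsymbol\zeta}]\big|=\prod_{j=1}^n|\omega_j|e^{-\omega_j^2/2}\le e^{-n/2}.
\]
Averaging over the other inputs, we get $|\mathrm{Cov}(x_i(t),y(t))|\le\frac12\eta e^{\eta-n/2}$. Since $\mathrm{var}(y(t))=1$, formula~\eqref{capformula} gives $\capa(y)\le2\|\mathbf p\|^2/\lambda$, and the claim follows.
\end{proof}

\section{Study of the product and determinant tasks}\label{examples}

To apply Theorem~\ref{main} we need short two-level representations. The following one combines two devices from arithmetic complexity: Newton's identities in exponential form, and Ben-Or's interpolation (see~\cite{NW,SW}).

\begin{lemma}\label{prodlemma}
Let $E$ and $L$ be the Taylor polynomials of degree $p$ of $e^u$ and $\log(1+u)$. There are numbers $\mu_b$ with $|\mu_b|\le(p^2+1)!$ such that
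\[
u_1\cdots u_p=\sum_{b=0}^{p^2}\mu_b\,E\Big(\sum_{j=1}^pL(bu_j)\Big).
\]
\end{lemma}

\begin{proof}
The polynomial $\zeta\mapsto E(\sum_jL(\zeta u_j))$ has degree at most $p^2$ and agrees with $\prod_j(1+\zeta u_j)$ modulo $\zeta^{p+1}$. Its coefficient of $\zeta^p$ is therefore $u_1\cdots u_p$. Interpolate it at $0,\dots,p^2$, and let $\mu_b$ be the coefficient of $\zeta^p$ in the Lagrange polynomial of the node $b$. That polynomial has a nonzero integer denominator, and the coefficients of its numerator are at most $(p^2+1)!$ in absolute value.
\end{proof}

\noindent{\bf Products of the input channels.}

\begin{corollary}\label{product}
Fix $d>0$. Let $n\ge2$, $0<\epsilon\le1/2$, and $y_h(t)=z_1(t-h)\cdots z_n(t-h)$.
\begin{description}
\item[(i)] For $h\ge1$ there is an Ikeda TDR with separation $d$ and $N\le(nh)^{O(1)}\log(2/\epsilon)$ neurons such that $\capa(y_h)\ge1-\epsilon$ for all $0<\lambda\le(\epsilon/2)^{(nh)^{O(1)}}$. The implied constants depend only on $d$. The model of this same reservoir, of any order, has capacity at most $(n+1)2^{-n}N$.
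\item[(ii)] For $h=0$, the least number of neurons with which an Ikeda TDR of separation $d$ reaches capacity $1-\epsilon$ for some $\lambda>0$ lies between $\frac12\binom n{\lfloor n/2\rfloor}$ and $n2^{n-1}+1$.
\end{description}
\end{corollary}

\begin{proof}
(i) By Lemma~\ref{prodlemma}, $y_h$ is a two-level task of size $\max\{n^2+1,h\}$ and height $\exp(n^{O(1)})$. Its variance is one. Apply Theorem~\ref{main}, and then Theorem~\ref{lower}(i) together with $\binom n{\lfloor n/2\rfloor}\ge2^n/(n+1)$.

(ii) The lower bound is Theorem~\ref{lower}(ii). For the upper bound, Fischer's identity~\cite{Fis} states that
\[
z_1\cdots z_n=\frac1{2^{n-1}n!}\sum_{\boldsymbol\sigma\in\{\pm1\}^n,\ \sigma_1=1}\sigma_1\cdots\sigma_n\,(\boldsymbol\sigma^\top\bz)^n .
\]
Choose $w_1,\dots,w_n$ so that $\sum_iw_ii^r$ is zero for $1\le r<n$ and equals $1/g_n$ for $r=n$. For $u=\boldsymbol\sigma^\top\bz$, Taylor's theorem gives $\delta^{-n}\sum_iw_ig(\delta iu)\to u^n$ in $L^2$ as $\delta\to0$. Fix a small $\delta$ and use the $n2^{n-1}$ mask rows $\delta i\boldsymbol\sigma$, preceded by one zero row. In the notation of~\eqref{rec}, the readouts $\kappa^{-1}(x_j-ax_{j-1})$, $j\ge2$, tend uniformly to $g(\bc_j^\top\bz)$ as $\eta\to0$. It remains to take $\eta$ and then $\lambda$ small.
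\end{proof}

The same argument applies to products across lags. For a scalar input, $h\ge2$, and fixed $d$, the task $z(t-1)\cdots z(t-h)$ takes $h^{O(1)}\log(2/\epsilon)$ neurons when $\lambda$ is small enough. The model assigns it capacity zero, since it is uncorrelated with~\eqref{model}.

\medskip
\noindent{\bf Determinants.} Gupta, Kamath, Kayal, and Saptharishi~\cite{GKKS} proved that, over the rationals, the $m\times m$ determinant is a sum of at most $\sigma$ products of at most $\sigma$ affine functions of the entries, where $\sigma=\exp(O(\sqrt m\log m))$.

\begin{corollary}
Let $m\ge2$, $n=m^2$, $0<\epsilon<1$, and $y(t)=\det\bz(t-1)$. If $d$ is large enough in terms of $m$ and $\epsilon$, then an Ikeda TDR with separation $d$ and $\exp(O(\sqrt m\log m))$ neurons has capacity at least $1-\epsilon$ for all sufficiently small $\lambda>0$. The model needs at least $(1-\epsilon)4^m/(m+1)^2$ neurons to reach this capacity.
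\end{corollary}

\begin{proof}
Apply Lemma~\ref{prodlemma} to each of the products. This makes $y$ a two-level task of size at most $\max\{n,\sigma(\sigma^2+1)\}$ and of some finite height. For large $d$ we have $\log\Lambda\le2\log(1+d)$. Since $\mathrm{var}(y(t))=m!\ge1$, Theorem~\ref{main} gives the first claim. The second is Theorem~\ref{lower}(i).
\end{proof}

\noindent{\bf Scope of the results.} The table lists the numbers of neurons needed for capacity $1/2$ on the product of $n$ channels, with $d$ fixed in the upper bounds.

\begin{center}
\begin{tabular}{llll}
\toprule
System&Lag&Ridge constant&Neurons\\
\midrule
Model of any array, any order&any&any&at least $2^{n-1}/(n+1)$\\
Single Ikeda TDR&$0$&small enough&$2^{n+O(\log n)}$\\
Single Ikeda TDR&$1$&$\lambda\le\exp(-n^{O(1)})$&at most $n^{O(1)}$\\
Ikeda array, gains at most $\eta$&$1$&any&at least $\lambda e^{n-2\eta}/\eta^2$\\
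\bottomrule
\end{tabular}
\end{center}

These results do not conflict with the experiments in~\cite{GHLO}, which concern quadratic tasks with at most three channels. Nor is our construction a practical design: its polynomial exponents are large, and Theorem~\ref{precision} shows that its need for very weak regularization is intrinsic. We have not proved the simulation theorem for continuous time, for the Mackey--Glass kernel, or for random masks. We also do not know whether a feedback gain that grows polynomially with $n$ would allow both polynomially many neurons and an inverse polynomial ridge constant.

\begin{thebibliography}{99}\small
\bibitem{App} L. Appeltant et al. Information processing using a single dynamical node as complex system. \emph{Nature Communications} 2:468, 2011.
\bibitem{Bar} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory} 39:930--945, 1993.
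\bibitem{CGO} L.-Y. Chen, N. Goldenfeld, and Y. Oono. Renormalization group and singular perturbations: multiple scales, boundary layers, and reductive perturbation theory. \emph{Physical Review E} 54:376--394, 1996.
\bibitem{ES} R. Eldan and O. Shamir. The power of depth for feedforward neural networks. \emph{COLT}, 2016.
\bibitem{Fis} I. Fischer. Sums of like powers of multivariate linear forms. \emph{Mathematics Magazine} 67:59--61, 1994.
\bibitem{GHLO1} L. Grigoryeva, J. Henriques, L. Larger, and J.-P. Ortega. Optimal nonlinear information processing capacity in delay-based reservoir computers. arXiv:1411.2515, 2014.
\bibitem{GHLO} L. Grigoryeva, J. Henriques, L. Larger, and J.-P. Ortega. Nonlinear memory capacity of parallel time-delay reservoir computers in the processing of multidimensional signals. arXiv:1510.03891, 2015.
\bibitem{GKKS} A. Gupta, P. Kamath, N. Kayal, and R. Saptharishi. Arithmetic circuits: a chasm at depth 3. \emph{SIAM Journal on Computing} 45:1064--1079, 2016.
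\bibitem{JH} H. Jaeger and H. Haas. Harnessing nonlinearity: predicting chaotic systems and saving energy in wireless communication. \emph{Science} 304:78--80, 2004.
\bibitem{KYL} F. K\"oster, S. Yanchuk, and K. L\"udge. Master memory function for delay-based reservoir computers with single-variable dynamics. arXiv:2108.12643, 2021.
\bibitem{Lar} L. Larger et al. Photonic information processing beyond Turing: an optoelectronic implementation of reservoir computing. \emph{Optics Express} 20:3241--3249, 2012.
\bibitem{LTR} H. W. Lin, M. Tegmark, and D. Rolnick. Why does deep and cheap learning work so well? \emph{Journal of Statistical Physics} 168:1223--1247, 2017.
\bibitem{MNM} W. Maass, T. Natschl\"ager, and H. Markram. Real-time computing without stable states: a new framework for neural computation based on perturbations. \emph{Neural Computation} 14:2531--2560, 2002.
\bibitem{NW} N. Nisan and A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. \emph{Computational Complexity} 6:217--234, 1996/97.
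\bibitem{NCA} J. Nokkala, F. Centrone, and F. Arzani. A hidden bottleneck in classical and quantum linear reservoir computing. arXiv:2605.29071, 2026.
\bibitem{Pin} A. Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica} 8:143--195, 1999.
\bibitem{SW} A. Shpilka and A. Wigderson. Depth-3 arithmetic circuits over fields of characteristic zero. \emph{Computational Complexity} 10:1--27, 2001.
\bibitem{Soh} D. Soh. Computational superiority of non-Markovian Kerr feedback in continuous-variable quantum reservoir computing. arXiv:2606.06689, 2026.
\bibitem{Ste} F. Stelzer, A. R\"ohm, R. Vicente, I. Fischer, and S. Yanchuk. Deep neural networks using a single neuron: folded-in-time architecture using feedback-modulated delay loops. arXiv:2011.10115, 2020.
\bibitem{Tur} J. S. Turek, S. Jain, V. A. Vo, M. Capot\u{a}, A. G. Huth, and T. L. Willke. Approximating stacked and bidirectional recurrent architectures with the delayed recurrent neural network. \emph{ICML}, 2020. arXiv:1909.00021.
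\end{thebibliography}

\end{document}
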